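# Age of Information for Discrete-time Multi-Queue Systems: Exact Distributions and Asymptotically Optimal Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel sensors keep a monitor fresher than a single one, but their updates overtake each other. Chen et al. derived the average age of information (AoI) and peak AoI (PAoI) of a slotted zero-wait system with one geometric and one deterministic queue. We treat any number $N$ of independent zero-wait queues with i.i.d. finite-mean service times. We obtain the exact distributions of AoI and PAoI, and closed-form averages for any mixture of Gilbert–Elliott and deterministic queues. The two-queue case recovers the known average AoI and corrects the average PAoI. We then optimize over all service time distributions with prescribed rates $\mu_i$ and total rate $\Lambda$. For an explicit function $\Psi$, suitably tuned Gilbert–Elliott queues have average AoI at most $\Psi(\Lambda)$, and no choice of distributions goes below $(1-20\max_i\mu_i/\Lambda)\Psi(\Lambda)$. The infimum of the average PAoI is found exactly for every $N\ge2$. For $N$ independent stationary continuous-time queues of equal rate $\mu$, the infimum of the average AoI is $4/((N+1+o(1))\mu)$.

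**Index Terms.** Age of information, discrete time, parallel queues, zero-wait policy, Gilbert–Elliott channel.

## I. Introduction

A remote controller in the Internet of Things acts on the last measurement it has received, so its decisions depend on how old that measurement is. The age of information (AoI) [1] and the peak AoI (PAoI) [2] quantify this. A simple way to lower both is to let several sensors report the same process over separate links.

The single queue is well understood. A general relation between the distributions of AoI, PAoI and delay was given in [3]. For one zero-wait (ZW) queue with a given rate, deterministic service minimizes the average AoI [4]. Talak et al. [5] showed that heavy-tailed service is best in preemptive and infinite-server queues. Parallel paths and their out-of-order deliveries were studied in [6]. The authors of [7] computed the AoI of two independent queues by multiplying their tail probabilities, and [8] gave statistical bounds for parallel channels. For two continuous-time ZW queues, [9] found the average AoI and PAoI of the M-M and M-D systems, and [10] found the distributions for phase-type service. The work in [11] obtained the average AoI of $N$ exponential ZW queues and observed numerically that a hundredfold increase of $N$ gives only a tenfold reduction. Unreliable exponential servers with a shared buffer were recently analyzed in [12].

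For slotted systems, a discrete counterpart of the relation in [3] appears in [13]. The starting point of this paper is the work of Chen, Qu, Pappas, Tang, Wang and Quek [14]. Their main theorem gives the average AoI and PAoI of the Geo-D system, which consists of a ZW/Geo/1 queue and a ZW/D/1 queue. They also found numerically that random service often beats deterministic service when there are two queues. Feng et al. [15] then derived matrix-geometric AoI and PAoI distributions for two queues with discrete phase-type service and transmission freezing. Without freezing, they too observed that a larger variance can lower the AoI.

These exact results for ZW systems cover either two queues or exponential service. They show that randomness can help. To our knowledge, it has not been determined which randomness is best for many queues, or how much it can achieve. We address both questions. The contributions are as follows.

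1) For any number of independent ZW queues with i.i.d. finite-mean service times and arbitrary phases, we derive the distributions of AoI and PAoI (Theorem 1). We give closed-form averages for $m\ge1$ queues with Gilbert–Elliott (GE) channels together with $n\ge0$ deterministic queues (Theorem 2). The main theorem of [14] is a special case, up to a correction of its PAoI expression (Corollary 1).

2) For rates $\mu_i$ with sum $\Lambda$, we determine the smallest average AoI over all service time distributions to within a relative error of $20\max_i\mu_i/\Lambda$. An explicit GE system achieves the upper bound (Theorem 3). For fixed $\Lambda$, equal rates and $N\to\infty$, this system is also optimal in the term of order $1/N$ (Theorem 4). In the same regime, every mixture of geometric and deterministic queues has average AoI at least $\sqrt N/(2\Lambda)$.

3) For every $N\ge2$, the infimum of the average PAoI is $1+1/(1-\prod_i(1-\mu_i))$ (Theorem 5).

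4) For independent stationary queues in continuous time, the smallest average AoI lies between $4/(\Lambda+5\max_i\mu_i)$ and $4/\Lambda$. For equal rates it is $4/((N+1+o(1))\mu)$ (Theorem 6).

The paper proceeds as follows. Section II describes the model. Section III derives the exact expressions, and Section IV optimizes the service time distributions. Section V treats continuous time. Section VI gives numerical values, and Section VII concludes.

## II. System Model

### A. Multi-Queue Model

There are $N$ sensors and one monitor. Updates are generated and delivered at integer instants, which are the slot boundaries. Under the ZW policy, a sensor generates an update at the instant its previous update is delivered. We call these instants the *epochs* of the sensor.

The sensors are independent. The service times of sensor $i$ are i.i.d. on $\mathbb N^+$, with probability mass function $f_i$ and mean $1/\mu_i$, where $0<\mu_i<1$. We write $S_i,S_i'$ for two independent service times, and set
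$$\Lambda:=\sum_{i=1}^N\mu_i,\qquad \varepsilon:=\max_i\mu_i .$$

Let $d_i$ be the greatest common divisor of the support of $f_i$. The epochs of sensor $i$ lie in $\phi_i+d_i\mathbb Z$, where the *phase* $\phi_i$ is fixed by its starting time. We work in the steady state. By the renewal theorem, $t$ is then an epoch of sensor $i$ with probability
$$u_i(t)=d_i\mu_i\,\mathbf 1\{t\equiv\phi_i \bmod d_i\}.\tag{1}$$
The law of the system has period $L:=\operatorname{lcm}(d_1,\dots,d_N)$. We denote the average over $t=1,\dots,L$ by $\langle\cdot\rangle$.

Two kinds of sensors play a special role. A *deterministic sensor* has a constant service time $T\ge2$. A *GE sensor* retransmits over a two-state Markov channel [16], whose single-link AoI was studied in [17], and succeeds exactly in the good slots. A good slot is followed by a good one with probability $a_i\in(0,1)$. A bad slot is followed by a good one with probability $r_i\in(0,1]$. With $\rho_i:=1-r_i$,
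$$f_i(1)=a_i,\qquad f_i(s)=(1-a_i)r_i\rho_i^{s-2}\ \ (s\ge2),\qquad \mu_i(1-a_i)=(1-\mu_i)r_i.\tag{2}$$
The ZW/Geo/1 queue with parameter $p$ is the case $a_i=r_i=p$.

### B. Performance Metric

Let $\Delta_i[t]$ be $t$ minus the generation time of the last update that sensor $i$ delivered strictly before $t$. The AoI at the monitor is
$$\Delta[t]=\min_i\Delta_i[t]\ge2.\tag{3}$$
This is the normalization of the results in [14], in which a single ZW/Geo/1 queue has average AoI $2/p$.

A *valid update* occurs at $t$ if $\Delta[t+1]\le\Delta[t]$, that is, if the monitor obtains a strictly newer time stamp at $t$. Its PAoI is $\Delta[t]$ and its service time is $\Delta[t+1]-1$.

The AoI distribution and the average AoI $\overline\Delta$ are long-run averages over slots. The PAoI distribution and the average PAoI $\overline\Delta^{\rm p}$ are long-run averages over valid updates. Sampled every $L$ slots, the previous and the elapsed service time of a sensor form an irreducible, aperiodic, positive recurrent Markov chain. The same holds for the product of these independent chains. Long-run frequencies are therefore steady-state probabilities averaged by $\langle\cdot\rangle$.

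## III. AoI of the Multi-Queue System

The analysis in [14] enumerates the patterns of arrivals in two consecutive periods. We instead describe the system by two families of events, each of which factorizes over the sensors.

### A. System State Analysis

An update is both generated and delivered in a window exactly when the window contains two epochs of its sensor. Hence
$$\Delta_i[t]>x\iff \{t-x,\dots,t-1\}\text{ contains at most one epoch of sensor }i.\tag{4}$$
Let $H_i(t,x):=\mathbb P(\Delta_i[t]\le x)$ and $G_i(t,x):=1-H_i(t,x)$. We omit $t$ when $d_i=1$.

**Lemma 1.** For all integers $x,s\ge1$,
$$H_i(t,x)=\sum_{k=2}^{x}u_i(t-k)\,\mathbb P(S_i<k\le S_i+S_i'),\tag{5}$$
$$\langle H_i(t,x)\rangle=\mu_i\,\mathbb E\big[(x-S_i)^+-(x-S_i-S_i')^+\big],\tag{6}$$
$$H_i(t,x)\le\mu_i(x-1),\tag{7}$$
$$\mathbb P(\Delta_i[t]>s,\ \Delta_i[t+1]>s)=G_i(t+1,s+1)+u_i(t-s)f_i(s).\tag{8}$$

*Proof.* See Appendix A. ∎

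The next theorem combines the product rule used in [7] with a flow balance of the kind used in [3], [13]. The two-instant identity (8) is what extends the product rule to the PAoI.

**Theorem 1.** For $x\ge0$ and $s\ge1$, define
$$G(x):=\Big\langle\prod_{i=1}^NG_i(t,x)\Big\rangle,\tag{9}$$
$$v(s):=\Big\langle\prod_{i=1}^N\big[G_i(t+1,s+1)+u_i(t-s)f_i(s)\big]\Big\rangle-G(s+1),\qquad V:=\sum_{s\ge1}v(s).\tag{10}$$
Then the AoI exceeds $x$ with probability $G(x)$, and $v(s)$ is the rate of valid updates with service time $s$. The PAoI equals $x\ge1$ with probability
$$\frac{v(x)+G(x-1)-2G(x)+G(x+1)}{V}.\tag{11}$$
The average AoI, which may be infinite, and the average PAoI are
$$\overline\Delta=2+\sum_{x\ge2}G(x),\qquad \overline\Delta^{\rm p}=\frac{1+\sum_{s\ge1}s\,v(s)}{V}.\tag{12}$$

*Proof.* By (3) and independence, $\mathbb P(\Delta[t]>x)=\prod_iG_i(t,x)$. This gives the AoI distribution and its mean.

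By (8), the product in (10) is $\mathbb P(\Delta[t]>s,\Delta[t+1]>s)$. Since $\Delta[t+1]\le\Delta[t]+1$, this event contains $\{\Delta[t+1]>s+1\}$. Thus
$$v(s)=\big\langle\mathbb P(\Delta[t]>s,\ \Delta[t+1]=s+1)\big\rangle,$$
which is the rate of valid updates with service time $s$.

Let $\pi(x):=G(x-1)-G(x)$, and let $\nu(x)$ be the rate of valid updates with PAoI $x$. The AoI takes the value $x+1$ either by growing from $x$ or through a valid update with service time $x$. Therefore
$$\pi(x+1)=\pi(x)-\nu(x)+v(x),$$
which gives (11). Telescoping yields $\sum_{y>x}\nu(y)=\pi(x+1)+\sum_{y>x}v(y)$. Summing over $x\ge0$ gives $\sum_y y\nu(y)=1+\sum_y y\,v(y)$, which completes (12). ∎

### B. Average AoI and PAoI of the GE-D System

The GE-D system has $m\ge1$ GE sensors with $r_i<1$, and $n\ge0$ deterministic sensors with arbitrary periods and phases.

Consider $x\ge2$ consecutive slots of a GE channel. They are all bad with probability $(1-\mu_i)\rho_i^{x-1}$. Only the first is good with probability $(1-\mu_i)r_i\rho_i^{x-2}$, and the same holds for the last. Only a given interior slot is good with probability $(1-\mu_i)r_i(1-a_i)\rho_i^{x-3}$. Adding these terms and using (2) and (4),
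$$G_i(k+2)=(1-a_i\mu_i)\rho_i^k+k\mu_i(1-a_i)^2\rho_i^{k-1},\qquad k\ge0.\tag{13}$$
For $s\ge1$, put
$$\alpha(s):=\prod_{i=1}^mG_i(s+1),\qquad \beta(s):=\prod_{i=1}^m\big[G_i(s+1)+\mu_if_i(s)\big],\qquad \gamma(s):=\beta(s)-\alpha(s).\tag{14}$$

Let $Q:=\prod_{i\le m}\rho_i$. For $s\ge2$, each of $\alpha(s)$, $\gamma(s)$ and $s\gamma(s)$ has the form $h(s)=Q^sP(s)$, where $P$ is a polynomial of degree at most $m+1$. Define the tail sum $\mathcal Th(y):=\sum_{s\ge y}h(s)$ and the difference $\nabla P(y):=P(y+1)-P(y)$. For $y\ge2$ and $l\in\{1,2\}$,
$$\mathcal T^lh(y)=\sum_{j=0}^{m+1}\binom{j+l-1}{j}\frac{Q^{y+j}\,\nabla^jP(y)}{(1-Q)^{j+l}}.\tag{15}$$
For $l=1$ this follows from $P(y+k)=\sum_j\binom kj\nabla^jP(y)$ and $\sum_k\binom kjQ^k=Q^j/(1-Q)^{j+1}$. Applying it twice gives $l=2$.

The deterministic sensors alone produce a periodic AoI. One period consists of $K$ rising segments, and the $k$-th runs through the values $s_k+1,\dots,e_k$, where $s_k\ge2$. For example, if these sensors share a period $T$, then $L=s_k=T$, and the numbers $e_k-T$ are the gaps between successive distinct phases. If $n=0$, set $K=0$. Define
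$$\mathcal I[h]:=h(1)+\mathcal Th(2)-\frac1L\sum_{k=1}^K\big[\mathcal T^2h(s_k)-\mathcal T^2h(e_k)\big].\tag{16}$$
By (15), this is a finite sum of explicit terms.

**Theorem 2.** In the GE-D system,
$$\overline\Delta=2+\mathcal I[\alpha],\qquad \overline\Delta^{\rm p}=\frac{1+\mathcal I[s\gamma]+\frac1L\sum_{k}s_k\beta(s_k)}{\mathcal I[\gamma]+\frac1L\sum_k\beta(s_k)}.\tag{17}$$

*Proof.* Let $G_{\rm D}$ and $v_{\rm D}$ be the quantities (9) and (10) for the deterministic sensors alone. Then
$$v_{\rm D}(s)=\frac{\#\{k:s_k=s\}}L,\qquad G_{\rm D}(s+1)=1-\frac1L\sum_k\sum_{y=s_k}^{e_k-1}\mathbf 1\{y\le s\}.$$
The second identity gives $\sum_{s\ge1}h(s)G_{\rm D}(s+1)=\mathcal I[h]$. The GE factors in (9) and (10) do not depend on $t$, so
$$G(s+1)=\alpha(s)G_{\rm D}(s+1),\qquad v(s)=\gamma(s)G_{\rm D}(s+1)+\beta(s)v_{\rm D}(s).$$
Substitution into (12) proves (17). ∎

**Corollary 1.** In the Geo-D system with parameters $p=1-q$ and $T$,
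$$\overline\Delta=\frac2p-\frac{q^T(3-2p+Tp)-q^{2T}(3-2p+2Tp)}{Tp^2},\tag{18}$$
$$\overline\Delta^{\rm p}=\frac{2T+q^T\big[T(T-1)p-2/p\big]+2q^{2T-1}(T+q/p)}{Tp+q^{2T-1}+(T-1)pq^T}.\tag{19}$$

*Proof.* Here $K=1$, $L=s_1=T$ and $e_1=2T$. Moreover, $\alpha(s)=q^s(1+sp)$, $\gamma(s)=p^2q^{s-1}$ and $\beta(T)=q^{T-1}+(T-1)pq^T$. The sums of $\alpha$, $\gamma$ and $s\gamma$ over $s\ge1$ are $2q/p$, $p$ and $1$. Their double tail sums at $y$ are $q^y(3-2p+yp)/p^2$, $q^{y-1}$ and $q^{y-1}(y+2q/p)$. Insert these in (17). ∎

### C. Discussions

Expression (18) is the average AoI of [14, Theorem 1]. Expression (19) differs slightly from the average PAoI printed in the December 2024 version of [14], for two reasons.

First, with probability $(T-1)p^2q^{T-1}$ per period, the deterministic sensor delivers a time stamp equal to the one the monitor already holds, and nothing newer arrives with it. This delivery is obsolete under the definition in [14], but it is counted as valid in state $(k,1)$ there. It adds that probability to the denominator and $T$ times that probability to the numerator.

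Second, the entry $\mathbb E[A|(k,1)]$ of [14, Table I] is too large by $(T-1)/(2T)$. This adds $(T-1)pq^{T-1}(1-q^T)/2$ to the numerator.

For $p=1/2$ and $T=2$, (19) gives $16/5$ in place of $139/44$. Both differences vanish in the continuous-time limit.

## IV. Optimal Service Time Distributions

We now fix the rates $\mu_1,\dots,\mu_N$. Let $\overline\Delta_*$ and $\overline\Delta_*^{\rm p}$ be the infima of $\overline\Delta$ and $\overline\Delta^{\rm p}$ over all service time distributions with these rates and all phases. Different sensors may use different distributions.

### A. Minimum Average AoI

The function $\ln(2a)/(a(1-a))$ increases strictly from $0$ to $\infty$ on $(1/2,1)$. Hence there is a unique $a=a(\Lambda)\in(1/2,1)$ with
$$\ln(2a)=\Lambda a(1-a).\tag{20}$$
Define
$$\Psi(\Lambda):=2+\frac{2a}{2a-1}\,e^{-\Lambda a}.\tag{21}$$
We use the abbreviations
$$A:=\Lambda a,\quad \theta:=\Lambda a(1-a),\quad z:=e^{-\theta}=\frac1{2a},\quad B:=\frac1{1-z},\quad y_x:=A+\theta(x-2).\tag{22}$$
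Then $\Psi(\Lambda)=2+e^{-A}B=2+\sum_{x\ge2}e^{-y_x}$.

The *tuned GE system* consists of $N$ GE sensors with
$$a_i=\max\{a,\,2-1/\mu_i\},\qquad r_i=\frac{(1-a_i)\mu_i}{1-\mu_i}.$$
The maximum only ensures that $r_i\le1$, and $a_i=a$ whenever $\mu_i\le2/3$. We denote the average AoI of this system by $\overline\Delta_{\rm GE}$.

The lower bound uses the following inequalities.

**Lemma 2.** Let $h_1,\dots,h_N\in[0,1]$ be at most $\eta$, let $H=\sum_ih_i$, and let $y\ge0$. Then
$$\prod_i(1-h_i)\ge e^{-y}\big(1+y-H-\eta y-\eta^2\big).\tag{23}$$
If $\eta\le1/2$, then also
$$\prod_i(1-h_i)\ge e^{-y}\Big(1+y-H-\big(\tfrac12+\eta\big)\sum_ih_i^2\Big).\tag{24}$$

*Proof.* See Appendix B. ∎

**Theorem 3.** For every $N$ and all rates,
$$\Big(1-\frac{20\varepsilon}{\Lambda}\Big)\Psi(\Lambda)\ \le\ \Psi(\Lambda)-\frac{60\varepsilon}{\Lambda^2}\ \le\ \overline\Delta_*\ \le\ \overline\Delta_{\rm GE}\ \le\ \Psi(\Lambda).\tag{25}$$

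*Proof.* **Step 1: the constants.** Since $\theta=\ln(2a)\le2a-1$ and $B=2a/(2a-1)$, we have
$$\theta zB\le1,\qquad \Lambda B\le2(A+2).$$
Each of these is a rearrangement of $\theta\le2a-1$. The second gives
$$\Psi(\Lambda)-2\le 2(A+2)e^{-A}/\Lambda\le4/\Lambda.$$
Also $B\ge1/\theta\ge4/\Lambda$ and $A\le\Lambda$, so $\Lambda\Psi(\Lambda)\ge2\Lambda+4e^{-\Lambda}\ge2+2\ln2>3$. This proves the first inequality of (25).

**Step 2: an exact identity.** Take arbitrary distributions and phases. Put
$$H(x):=\sum_i\langle H_i(t,x)\rangle,\qquad \ell_i:=\mathbb E[z^{S_i}],\qquad C:=e^{-A}B^2/z.$$
For $s\ge1$,
$$\sum_{x\ge2}e^{-y_x}(x-s)^+=Cz^s.$$
We apply this to (6) and to $y_x=\Lambda[a(x-1)^+-a^2(x-2)^+]$. Since $az=1/2$,
$$\sum_{x\ge2}e^{-y_x}H(x)=C\sum_i\mu_i(\ell_i-\ell_i^2),\qquad \sum_{x\ge2}e^{-y_x}y_x=\frac{C\Lambda}4.$$
Define
$$R(x):=G(x)-e^{-y_x}\big(1+y_x-H(x)\big).\tag{26}$$
Then (12) becomes
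$$\overline\Delta=\Psi(\Lambda)+C\sum_i\mu_i\big(\ell_i-\tfrac12\big)^2+\sum_{x\ge2}R(x).\tag{27}$$

**Step 3: the lower bound.** By (7), inequality (23) applies to $h_i=H_i(t,x)$ with $\eta=\varepsilon(x-1)$ and $y=y_x$. Averaging over $t$,
$$R(x)\ge-e^{-y_x}\big[\varepsilon(x-1)y_x+\varepsilon^2(x-1)^2\big].\tag{28}$$
By Step 1, the negative parts of the $R(x)$ therefore sum to at most
$$
\begin{aligned}
e^{-A}\big[\varepsilon(AB^2+2\theta zB^3)+\varepsilon^2(1+z)B^3\big]
&\le (A+2)^3e^{-A}\Big[\frac{4\varepsilon}{\Lambda^2}+\frac{16\varepsilon^2}{\Lambda^3}\Big]\\
&\le\frac{40\varepsilon}{\Lambda^2}+\frac{160\varepsilon^2}{\Lambda^3},
\end{aligned}\tag{29}
$$
where we used $(A+2)^3e^{-A}\le27/e<10$. If $\varepsilon\le\Lambda/15$, this is less than $60\varepsilon/\Lambda^2$, and (27) gives the second inequality of (25). If $\varepsilon>\Lambda/15$, Step 1 gives $\Psi(\Lambda)-60\varepsilon/\Lambda^2<2\le\overline\Delta$.

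**Step 4: the upper bound.** We claim that in the tuned GE system
$$G_i(k+2)\le(1-a\mu_i)(1-ar_i)^k,\qquad k\ge0.$$
Suppose first that $r_i<1$, so that $a_i=a$. By (2), $1-a\mu_i=(1-\mu_i)(1+r_i)$. Then (13) and Bernoulli's inequality give
$$G_i(k+2)=(1-a\mu_i)\rho_i^k\Big[1+\frac{k\,r_i(1-a)}{(1+r_i)\rho_i}\Big]\le(1-a\mu_i)\big(\rho_i+r_i(1-a)\big)^k,$$
which is the claim. If $r_i=1$, bad slots are never adjacent. Then $G_i(2)=1-a_i\mu_i$, $G_i(3)=(1-\mu_i)(1-a_i)$ and $G_i(x)=0$ for $x\ge4$, so the claim follows from $a_i\ge a$.

In both cases $r_i\ge(1-a)\mu_i$, whence $G_i(x)\le e^{-\mu_iy_x/\Lambda}$ for $x\ge2$. Multiplying over $i$ gives $G(x)\le e^{-y_x}$, and summing over $x$ gives $\overline\Delta_{\rm GE}\le\Psi(\Lambda)$. ∎

Identity (27) also describes the near-optimal systems and gives the next term of the expansion.

**Theorem 4.** Fix $\Lambda>0$.

(i) Along any sequence of systems with total rate $\Lambda$ such that $\varepsilon\to0$ and $\overline\Delta\to\Psi(\Lambda)$,
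$$\sum_i\mu_i|f_i(1)-a|\to0,\qquad \sum_i\mu_if_i(s)\to0\quad\text{for every }s\ge2.\tag{30}$$

(ii) If $\mu_i=\Lambda/N$ for all $i$, then as $N\to\infty$ both $\overline\Delta_*$ and $\overline\Delta_{\rm GE}$ equal
$$\Psi(\Lambda)-\frac{\Xi}{N}+o\Big(\frac1N\Big),\qquad \Xi:=\frac12\sum_{x\ge2}y_x^2e^{-y_x}.\tag{31}$$

*Proof.* (i) By (27) and (29), $\sum_i\mu_i(\ell_i-\frac12)^2\to0$ and $R(2)\to0$. The Cauchy–Schwarz inequality gives $\sum_i\mu_i|\ell_i-\frac12|\to0$.

If $f_i(1)>0$, then $d_i=1$. Hence (5) gives $H_i(t,2)=\mu_if_i(1)$ for all $i$ and $t$, and $G(2)=e^{-H(2)}+o(1)$. Thus
$$e^{-H(2)}-e^{-A}\big(1+A-H(2)\big)\to0,$$
and strict convexity of the exponential forces $H(2)\to A$.

Put $w_i:=\sum_{s\ge2}f_i(s)z^s\ge0$. Then
$$\sum_i\mu_iw_i=\sum_i\mu_i\ell_i-zH(2)\to\frac\Lambda2-zA=0.$$
Together with $z|f_i(1)-a|\le|\ell_i-\frac12|+w_i$, this proves (30).

(ii) For the lower bound, choose systems with $\overline\Delta\le\overline\Delta_*+N^{-2}$. By Theorem 3, part (i) applies to them. Let $I$ be uniform on $\{1,\dots,N\}$. Then $f_I(1)\to a$ and $f_I(s)\to0$ for each $s\ge2$, in probability. In particular, $d_I=1$ with probability tending to one.

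Fix $x\ge2$. By (6), $NH_I(t,x)\to y_x$ in probability, uniformly in $t$. By (7), $NH_I(t,x)\le\Lambda x$. Therefore
$$N\sum_i\langle H_i(t,x)^2\rangle=\mathbb E\big\langle(NH_I(t,x))^2\big\rangle\to y_x^2.$$
Now (24) gives $\liminf NR(x)\ge-\frac12y_x^2e^{-y_x}$. By (28), $NR(x)$ has a summable lower bound that does not depend on $N$. Fatou's lemma and (27) yield
$$\liminf N\big(\overline\Delta_*-\Psi(\Lambda)\big)\ge-\Xi.$$

For the upper bound, let $\mu=\Lambda/N$ and $b=1-a$. For large $N$, the tuned GE system has $a_i=a$ and $r_i=b\mu+b\mu^2+O(\mu^3)$. For fixed $k$, expanding (13) gives
$$G_i(k+2)=1-(a+kab)\mu+c_k\mu^2+O(\mu^3),\qquad c_k=b^2k\big[(k-1)(a-\tfrac12)-1\big].$$
Raising this to the power $N$, we find for $x=k+2$ that
$$N\big(G(x)-e^{-y_x}\big)\to e^{-y_x}\big(\Lambda^2c_k-\tfrac12y_x^2\big).$$
The terms in $c_k$ cancel in the sum over $x$, because
$$\sum_{k\ge0}c_kz^k=b^2zB^2\big[(2a-1)zB-1\big]=0.$$
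By Step 4 above, $G(x)-e^{-y_x}\le0$. Fatou's lemma therefore gives $\limsup N(\overline\Delta_{\rm GE}-\Psi(\Lambda))\le-\Xi$. Since $\overline\Delta_*\le\overline\Delta_{\rm GE}$, both expansions follow. ∎

### B. Minimum Average PAoI

For the PAoI, the infimum can be found for every finite number of sensors. A single sensor has average PAoI $2/\mu_1$ for every distribution, so we take $N\ge2$.

**Theorem 5.** For every $N\ge2$ and all rates,
$$\overline\Delta_*^{\rm p}=1+\frac1{1-\prod_{i=1}^N(1-\mu_i)}.\tag{32}$$

*Proof.* Let
$$\Pi:=\prod_i(1-\mu_i),\qquad \Pi_1:=\prod_{i:d_i=1}(1-\mu_i),\qquad \Lambda_2:=\sum_{i:d_i\ge2}\mu_i.$$
Only sensors with $d_i=1$ can serve an update in one slot, so $v(1)\le1-\Pi_1$. A valid update requires an epoch, so
$$V\le1-\Pi_1\Big\langle\prod_{i:d_i\ge2}(1-u_i(t))\Big\rangle\le1-\Pi_1+\Pi_1\Lambda_2.$$
Since $\sum_ss\,v(s)\ge2V-v(1)$, (12) gives
$$\overline\Delta^{\rm p}\ge2+\frac{\Pi_1}V\ge2+\frac1{1/\Pi_1+\Lambda_2-1}.$$
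Moreover, $1/\Pi\ge(1+\Lambda_2)/\Pi_1\ge1/\Pi_1+\Lambda_2$. Hence $\overline\Delta^{\rm p}\ge2+\Pi/(1-\Pi)$, which is the right-hand side of (32).

For the reverse inequality, take a large integer $M$ and set
$$f_i(M)=b_i:=\frac{1/\mu_i-1}{M-1},\qquad f_i(1)=1-b_i.$$
The mean is $1/\mu_i$. As $M\to\infty$,
$$v(1)=1-\prod_i\big(1-\mu_i(1-b_i)\big)\to1-\Pi.$$
In a window of $M+1$ instants, the first $M$ contain an epoch of sensor $i$. The service that starts at the first such epoch lasts one slot with probability $1-b_i$. By (4), $G_i(M+1)\le b_i$, and (10) gives $v(M)\le\prod_i2b_i=O(M^{-N})$. All other $v(s)$ vanish. Since $N\ge2$, we have $Mv(M)\to0$, and $\overline\Delta^{\rm p}\to1+1/(1-\Pi)$. ∎

### C. Discussions

Theorem 3 gives $\Psi$ an exact meaning. It is the supremum of $\overline\Delta_*$ over all ways of dividing the total rate $\Lambda$ among any number of sensors.

The term $\ell_i(1-\ell_i)$ in its proof explains the benefit of randomness observed in [14], [15]. An update is fresh only if its service is short. It stays in use only if the next service of the same sensor is long. Consecutive service times are independent, so the best balance is $\ell_i=1/2$. By Theorem 4(i), this structure is necessary in the limit: a fraction $a$ of the updates must take one slot, and almost all the others must take a time that grows without bound.

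Geometric and deterministic queues cannot achieve this balance. Consider any mixture of them, and let $x\le(\Lambda\varepsilon)^{-1/2}\le1/\varepsilon$. Every deterministic sensor has $\Delta_i[t]>x$. Every geometric sensor has $H_i(x)\le\mu_i^2x^2/2$ by (4). Thus $G(x)\ge1/2$, and
$$\overline\Delta\ge\frac1{2\sqrt{\Lambda\varepsilon}}.\tag{33}$$
For equal rates this bound is $\sqrt N/(2\Lambda)$, whereas the tuned GE system never exceeds $2+4/\Lambda$.

For two queues of equal rate $\mu\to0$, (32) shows that the reduction of the average PAoI relative to a single queue can approach $75\%$. The corresponding figure for the Geo-D system is $27.71\%$ [14].

## V. Connection Between Discrete-time and Continuous-time Systems

Let a slot last $1/\delta$ seconds, and let $\Lambda$ now denote the total rate per second. As $\delta\to\infty$, (20) gives $a(\Lambda/\delta)\to1/2$. By (21) and (22),
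$$\lim_{\delta\to\infty}\frac1\delta\,\Psi\Big(\frac\Lambda\delta\Big)=\frac4\Lambda.$$
We prove the corresponding continuous-time result directly, which gives better constants.

In this section the service times are nonnegative real variables with means $1/\mu_i\in(0,\infty)$, and an atom at zero is allowed. The epochs form independent stationary renewal processes, and $\overline\Delta$ is the steady-state mean AoI. Between two deliveries, the AoI of sensor $i$ grows from $S_i$ to $S_i+S_i'$. Its distribution function is therefore
$$H_i(x)=\mu_i\,\mathbb E\big[(x-S_i)^+-(x-S_i-S_i')^+\big]=\mu_i\int_0^x\mathbb P(S_i\le w<S_i+S_i')\,dw.\tag{34}$$
As before, $\overline\Delta=\int_0^\infty G(x)\,dx$ with $G=\prod_i(1-H_i)$, and we put $H=\sum_iH_i$.

In the *two-point system*, $S_i$ equals $0$ or $2/\mu_i$, each with probability $1/2$. We denote its average AoI by $\overline\Delta_{\rm TP}$.

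**Theorem 6.** In continuous time, for every $N$ and all rates,
$$\frac4{\Lambda+5\varepsilon}\le\overline\Delta_*\le\overline\Delta_{\rm TP}\le\frac4\Lambda.\tag{35}$$
If all rates equal $\mu$, then
$$\overline\Delta_{\rm TP}=\frac4{(N+1)\mu},\qquad \overline\Delta_*=\frac4{(N+1+o(1))\mu}\quad\text{as }N\to\infty.\tag{36}$$

*Proof.* **Step 1: the two-point system.** The integrand in (34) equals $1/4$ on $[0,4/\mu_i)$. Thus $G(x)=\prod_i(1-\mu_ix/4)^+\le e^{-\Lambda x/4}$. Integration gives both statements about $\overline\Delta_{\rm TP}$.

**Step 2: the lower bound.** For $s,s',x\ge0$,
$$\min\{s',(x-s)^+\}+\min\{s,(x-s')^+\}\le x.$$
To see this, bound the minima by their first entries if $s+s'\le x$, and by their second entries otherwise. Since $H_i(x)=\mu_i\mathbb E\min\{S_i',(x-S_i)^+\}$, symmetry gives $H_i(x)\le\mu_ix/2$.

For $\sigma>0$, let $\ell_i(\sigma):=\mathbb E[e^{-\sigma S_i}]$. By (34),
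$$\sigma^2\int_0^\infty e^{-\sigma x}H(x)\,dx=\frac\Lambda4-\sum_i\mu_i\big(\ell_i(\sigma)-\tfrac12\big)^2.\tag{37}$$
Integrating (23) with $y=\sigma x$ and $\eta=\varepsilon x/2$ gives
$$\overline\Delta\ge\frac2\sigma-\frac{\Lambda+4\varepsilon+2\varepsilon^2/\sigma}{4\sigma^2}.$$
If $\Lambda\ge3\varepsilon$, take $\sigma=(\Lambda+5\varepsilon)/4\ge2\varepsilon$. The right-hand side is then at least $1/\sigma$, as required.

If $\Lambda<3\varepsilon$, use $G(x)\ge\prod_i(1-\mu_ix/2)\ge(1-\varepsilon x/2)^{\Lambda/\varepsilon}$ on $[0,2/\varepsilon]$. This gives $\overline\Delta\ge2/(\Lambda+\varepsilon)\ge4/(\Lambda+5\varepsilon)$.

**Step 3: near-optimal systems with equal rates.** Rescale time so that $\mu=4/N$. Then $\overline\Delta_{\rm TP}=N/(N+1)$, and it remains to show that $\liminf N(\overline\Delta_*-1)\ge-1$.

Choose systems with $\overline\Delta\le\overline\Delta_*+N^{-2}$, and put $R(x):=G(x)-e^{-x}(1+x-H(x))$. By (37) and (23),
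$$\overline\Delta-1\ge\int_0^\infty R(x)\,dx,\qquad NR(x)\ge-6x^2e^{-x}.\tag{38}$$
As $\overline\Delta\le1+N^{-2}$, it follows that $\int|R|\to0$.

Since $H_i(x)\le2x/N$, we have $G-e^{-H}\to0$ uniformly on bounded intervals. Strict convexity then gives $H(x)\to x$ in measure on bounded intervals. Because $H(x)\le2x$, dominated convergence in (37) yields
$$\frac1N\sum_i\big(\ell_i(\sigma)-\tfrac12\big)^2\to0\qquad\text{for every }\sigma>0.$$

**Step 4: the second-order term.** Let $I$ be uniform on $\{1,\dots,N\}$, and let $F_i$ be the distribution function of $S_i$. For $w>0$,
$$\ell_i(\sigma)-e^{-\sigma w}\le F_i(w)\le e^{\sigma w}\ell_i(\sigma).$$
Taking $\sigma$ large on the left and small on the right shows that $F_I(w)\to1/2$ in probability. Also,
$$F_i(w/2)^2\le\mathbb P(S_i+S_i'\le w)\le F_i(w)^2.$$
Hence the integrand in (34) for sensor $I$ tends to $1/4$ in probability. By bounded convergence, $NH_I(x)\to x$ in mean square, so $N\sum_iH_i(x)^2\to x^2$.

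Now (24) gives $\liminf NR(x)\ge-x^2e^{-x}/2$. Fatou's lemma and (38) yield
$$\liminf N(\overline\Delta-1)\ge-\frac12\int_0^\infty x^2e^{-x}\,dx=-1,$$
which proves (36). ∎

In particular, for all sufficiently large $N$, a two-point system with $N+1$ sensors of rate $\mu$ has a smaller average AoI than every system of this section with $N$ sensors of rate $\mu$.

## VI. Numerical Results

The values in this section are evaluations of the formulas above. Table I lists the optimal burst parameter and the limit $\Psi$. The parameter is close to $1/2$ at low total rates and approaches one at high total rates.

**Table I.** Burst parameter and limiting minimum average AoI.

| $\Lambda$ | 0.385 | 0.760 | 1.295 | 2.162 | 2.938 | 6.531 |
|---|---|---|---|---|---|---|
| $a(\Lambda)$ | 0.55 | 0.60 | 2/3 | 0.75 | 0.80 | 0.90 |
| $\Psi(\Lambda)$ | 10.900 | 5.804 | 3.688 | 2.593 | 2.254 | 2.006 |

Table II compares the two-point system with the exponential system of [11], whose average AoI at $\mu=1$ is $\int_0^\infty(1+x)^Ne^{-Nx}dx$. The two-point system is not optimal for $N=2$. At $N=100$ it lowers the average AoI of the exponential system by $70\%$ and is within $4\%$ of the lower bound.

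**Table II.** Average AoI of $N$ continuous-time queues of rate one.

| $N$ | 2 | 4 | 10 | 100 | 1000 |
|---|---|---|---|---|---|
| Exponential | 1.250 | 0.805 | 0.466 | 0.132 | 0.0403 |
| Two-point | 1.333 | 0.800 | 0.364 | 0.0396 | 0.003996 |
| Lower bound (35) | 0.571 | 0.444 | 0.267 | 0.0381 | 0.003980 |

## VII. Conclusion

We extended the analysis of the Geo-D system to any number of independent ZW queues with i.i.d. finite-mean service times. We obtained the AoI and PAoI distributions in general, and closed-form averages for the GE-D system. For a fixed total rate $\Lambda$ shared equally by many sensors, the minimum average AoI tends to $\Psi(\Lambda)$, and tuned GE channels match it through the term of order $1/N$. The continuous-time counterpart of $\Psi(\Lambda)$ is $4/\Lambda$. The infimum of the average PAoI was found for every $N\ge2$. We have not determined the exact minimum of the average AoI at a fixed $N$, where our bounds are loose if $N$ is small.

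## Appendix

### A. Proof of Lemma 1

We have $\Delta_i[t]=k$ exactly when $t-k$ is an epoch, the next epoch is at most $t-1$, and the one after it is at least $t$. This gives (5). Since $\langle u_i\rangle=\mu_i$, and $(x-s)^+-(x-s-s')^+$ counts the integers $k\le x$ with $s<k\le s+s'$, we obtain (6).

If $x\le d_i$, a window of $x$ instants cannot contain two epochs, so $H_i(t,x)=0$. If $x>d_i$, the expected number of epochs in the window is at most
$$d_i\mu_i\lceil x/d_i\rceil\le\mu_i(x+d_i-1)\le2\mu_i(x-1).$$
Markov's inequality and (4) give (7).

By (4), the event in (8) says that each of $\{t-s,\dots,t-1\}$ and $\{t-s+1,\dots,t\}$ contains at most one epoch. This happens in two disjoint ways. Either $\{t-s,\dots,t\}$ contains at most one epoch, or its epochs are exactly $t-s$ and $t$. The two probabilities are $G_i(t+1,s+1)$ and $u_i(t-s)f_i(s)$. ∎

### B. Proof of Lemma 2

We use the tangent inequality $e^{-w}\ge e^{-y'}(1+y'-w)$, valid for all real $w$ and $y'$.

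If $\eta\ge1$, the right-hand side of (23) is not positive. Otherwise let $\kappa:=1-\eta$ and $y':=y-\ln\kappa\ge y+\eta$. Since $\ln(1-h_i)\ge-h_i/(1-h_i)\ge-h_i/\kappa$,
$$\prod_i(1-h_i)\ge e^{-H/\kappa}\ge e^{-y}\big(\kappa(1+y')-H\big)\ge e^{-y}\big((1-\eta)(1+y+\eta)-H\big).$$
This is (23).

If $\eta\le1/2$, then $\ln(1-h_i)\ge-h_i-h_i^2/2-h_i^3\ge-h_i-(\frac12+\eta)h_i^2$. Summing over $i$ and applying the tangent inequality with $y'=y$ gives (24). ∎
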